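\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bF}{\overline{F}}
\newcommand{\ba}{\bar a}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Approximation of Optimal Dividends by $n$ Bands\\ for Risk Models with Surplus-Dependent Premiums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is lost in de Finetti's dividend problem when only $n$ dividend bands may be used. Claims are compound Poisson, there is no penalty at ruin, the discount rate is $q>0$, and the premium rate $p(x)$ is positive, locally Lipschitz and at most $qx$ for large $x$. If $p$ is nondecreasing, then for every claim distribution and every initial capital some $n$-band strategy earns at least the fraction $n/(n+1)$ of the optimal value. If $0\le p'\le q$, one $n$-band strategy earns at least the fraction $1-K/n$ for all initial capitals at once, where $K$ is an absolute constant. The order $1/n$ is exact, already in the Cram\'er--Lundberg model. Neither restriction on $p$ can be dropped. If a slope above $q$ is allowed, no fixed number of bands guarantees a positive fraction for all capitals at once. For nonincreasing premiums, no fixed number guarantees a positive fraction even for a given capital.
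\end{abstract}

\noindent\textbf{Keywords:} optimal dividends $\star$ band strategy $\star$ surplus-dependent premium $\star$ PDMP $\star$ distribution-free bounds

\noindent\textbf{MSC:} 93E20, 91G05, 60J76

\section{Introduction}

De Finetti \cite{dF} proposed to value an insurance company by the expected discounted dividends that it can pay before ruin. For the Cram\'er--Lundberg model, Gerber \cite{Gerber} showed that the maximum is attained by a band strategy; see also Azcue and Muler \cite{AM} and Schmidli \cite{Schmidli}. Albrecher and Thonhauser \cite{AT} proved the same when the surplus earns interest. These results do not bound the number of bands.

Much later work asks when one band, that is, a barrier, is exactly optimal. Loeffen \cite{Loeffen}, Kyprianou et al.\ \cite{KRS} and Loeffen and Renaud \cite{LR} give convexity conditions on the jumps of a L\'evy process. Marciniak and Palmowski \cite{MP} study the question for surplus-dependent premiums, and Miao \cite{Miao} for renewal arrivals. When a barrier is not optimal, bands can be added one by one, as in Schmidli \cite{Schmidli}, Avram et al.\ \cite{APP} and Albrecher and Garcia Flores \cite{AGF}. The last paper contains an example with four bands, and notes that such algorithms cannot tell in advance whether finitely many will do. The closest quantitative result that we know is due to Cohen and Young \cite{CY}. They use sub- and supersolutions to bound the loss of a barrier under diffusion scaling, for light-tailed claims and with constants that depend on the model.

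Our starting point is the end of \cite{MP}, where it is observed that the optimality criteria can be hard to check, and strategies with several bands are left open. We ask what $n$ bands achieve when nothing is known about the shape of the claim distribution. The answer depends on the slope of the premium. In the model of Section \ref{sec:model}, the worst relative loss over each class is as follows.
\begin{center}
\begin{tabular}{l|c|c}
\hline
class of premiums & given initial capital & one strategy for all capitals\\ \hline
constant, or $0\le p'\le q$ & of order $1/n$ & of order $1/n$\\
nondecreasing & of order $1/n$, at most $\frac1{n+1}$ & $1$ for every $n$\\
nonincreasing & $1$ for every $n$ & $1$ for every $n$\\ \hline
\end{tabular}
\end{center}
Thus, in the classical model and in the model with interest below the discount rate, the number of bands needed for a given accuracy is bounded independently of all the data. On the other hand, the two kinds of monotone premium admitted in \cite{MP} behave in opposite ways.

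Section \ref{sec:model} sets up the model, and Section \ref{sec:pre} describes the value function. The theorems are stated in Section \ref{sec:main}. Section \ref{sec:ex} contains examples, two of which prove sharpness statements. The other proofs are in Section \ref{sec:proofs}, and Section \ref{sec:concl} lists open questions.

\section{The Model}\label{sec:model}

Claims arrive according to a Poisson process $N(t)$ of intensity $\lambda>0$. Their sizes $C_1,C_2,\dots$ are independent of the arrivals and are independent copies of a positive random variable $C$ with $\E C<\infty$. We write $F$ for its distribution function, which may have atoms, and $\bF=1-F$. Under a strategy $\pi$ the surplus is
\[
X_t=x+\int_0^tp(X_s)\,ds-\sum_{k=1}^{N(t)}C_k-L_t .
\]
The cumulative dividend process $L$ is adapted, nondecreasing and right-continuous, $L_{0-}=0$, and dividends may not make the surplus negative. With $T=\inf\{t\ge0:X_t<0\}$ and a discount rate $q>0$, put
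\[
v_\pi(x)=\E_x\int_{[0,T)}e^{-qt}\,dL_t,\qquad v(x)=\sup_\pi v_\pi(x).
\]
This is the problem of \cite{MP} with zero penalty. Throughout, $p:[0,\infty)\to(0,\infty)$ is locally Lipschitz and
\begin{equation}\label{H}
p(y)\le qy\qquad\text{for all sufficiently large }y.
\end{equation}
Integration by parts gives
\begin{equation}\label{bound}
v(x)\le x+q^{-1}\sup_{y\ge0}\,(p(y)-qy)<\infty .
\end{equation}

An \emph{$n$-band strategy} is given by levels
\[
0=l_1\le b_1<l_2\le b_2<\dots<l_n\le b_n<l_{n+1}=\infty .
\]
On $[l_i,b_i)$ nothing is paid. At the barrier $b_i$ the premium is paid out. From $(b_i,l_{i+1})$ a lump sum brings the surplus to $b_i$. We write $\Pi_n$ for the strategies with at most $n$ bands and
\[
v^{(n)}(x)=\sup_{\pi\in\Pi_n}v_\pi(x).
\]
The elements of $\Pi_1$ are the barrier strategies, and $v_a$ denotes the value of the barrier at $a$. A band strategy never returns to a band that it has left. Its lump sums cover disjoint subintervals of $[0,x]$, so their total is at most $x$.

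\section{Preliminaries}\label{sec:pre}

Let $\cD$ be the class of functions that are locally Lipschitz on $[0,\infty)$ and vanish on $(-\infty,0)$. For $g\in\cD$ and $y\ge0$ put
\[
\cK g(y)=qg(y)+\lambda\E[g(y)-g(y-C)]=\int_{[0,y]}\big(q+\lambda\bF(y-z)\big)\,g(dz),
\]
where $g(dz)$ includes the atom $g(0)$ at zero. The discounted generator of the uncontrolled surplus is $pg'-\cK g$. For a band strategy $\pi$, Dynkin's formula for piecewise deterministic processes \cite{Davis} reads
\begin{equation}\label{dynkin}
\begin{split}
v_\pi(x)-g(x)={}&\E_x\int_0^Te^{-qt}\big(p(X_t)\gamma_t-\cK g(X_t)\big)\,dt\\
&+\E_x\sum_{t<T}e^{-qt}\big(\Delta L_t-g(X_t+\Delta L_t)+g(X_t)\big).
\end{split}
\end{equation}
Here $\gamma_t=1$ when $X_t$ is at a barrier, and $\gamma_t=g'(X_t)$ otherwise.

The scale function $W\in\cD$ solves the Volterra equation $pW'=\cK W$ with $W(0)=1$. By $W'$ we always mean the right derivative $\cK W/p$. It is positive and right-continuous, and it jumps only at atoms of $F$. Let $\tau_a$ be the hitting time of $a$ when no dividends are paid. Dynkin's formula gives the identities, familiar from \cite{MP},
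\begin{equation}\label{scale}
\E_x[e^{-q\tau_a};\tau_a<T]=\frac{W(x)}{W(a)},\qquad v_a(x)=\frac{W(x)}{W'(a)},\qquad 0\le x\le a.
\end{equation}
We put $\varphi(a)=v_a(a)=W(a)/W'(a)$. Optional stopping and \eqref{scale} give the following comparison.

\begin{lemma}\label{comp}
Let $g\in\cD$. If $pg'\le\cK g$ a.e.\ on $[0,a]$, then $g/W$ is nonincreasing on $[0,a]$. If $pg'\ge\cK g$ a.e.\ on $[0,a]$, then $g/W$ is nondecreasing there.
\end{lemma}

For $y\ge0$ let $u(y)=v(y)-y$, and extend $u$ and $v$ by zero to $y<0$. Put
\[
G=\cK v-p,\qquad A=\{y\ge0:G(y)=0\}.
\]
For constant and linear premiums the next lemma is part of the band theory of \cite{Gerber,AM,Schmidli,AT}. We prove it for general $p$ in Section \ref{sec:struct}.

\begin{lemma}\label{struct}
We have $v\in\cD$, $G\ge0$, and $0\le pu'\le G$ a.e. The set $A$ is compact and nonempty; put $a_0=\min A$ and $\ba=\max A$. The function $u$ is constant on $[\ba,\infty)$. There is an at most countable family of disjoint intervals $(a,l)\subset[a_0,\ba]\setminus A$, called \emph{gaps}, such that:
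\begin{itemize}
\item[(a)] for each gap $(a,l)$, we have $a\in A$ and $u$ is constant on $[a,l]$;
\item[(b)] $pv'=\cK v$ a.e.\ on the part of $[0,\ba]$ outside the gaps.
\end{itemize}
\end{lemma}

Choose $\beta\in A$ and finitely many gaps $(b_1,l_2),\dots,(b_{n-1},l_n)$ below $\beta$, in increasing order. With $b_n=\beta$ they define an $n$-band strategy. We say that it has \emph{top barrier} $\beta$, that it \emph{keeps} these gaps, and that it \emph{ignores} the other gaps below $\beta$.

\section{Main Results}\label{sec:main}

All statements refer to the model of Section \ref{sec:model}.

\begin{theorem}\label{T1}
If $p$ is nondecreasing, then for every $x\ge0$
\begin{equation}\label{sum}
\sum_{n=1}^\infty\big(v(x)-v^{(n)}(x)\big)\le x.
\end{equation}
In particular, for every $n\ge1$,
\[
v(x)-v^{(n)}(x)\le\frac xn\qquad\text{and}\qquad v^{(n)}(x)\ge\frac n{n+1}\,v(x).
\]
\end{theorem}

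The reason is that the losses from ignored gaps do not add up. Their total is at most the length of the longest ignored gap.

The strategy in Theorem \ref{T1} depends on $x$. This can be avoided when the marginal return on the surplus does not exceed the discount rate.

\begin{theorem}\label{T2}
There is an absolute constant $K$ with the following property. If $0\le p'\le q$ a.e., then for every $n\ge1$ there is $\pi\in\Pi_n$ such that
\[
v_\pi(x)\ge\Big(1-\frac Kn\Big)v(x)\qquad\text{for all }x\ge0.
\]
\end{theorem}

The order $1/n$ in both theorems, and the constant $1$ in \eqref{sum}, are best possible.

\begin{theorem}\label{T3}
\textup{(i)} There is an absolute constant $\kappa>0$ such that, for every $n$, some model with constant premium $p>\lambda\E C$ satisfies $v^{(n)}(x)\le(1-\kappa/n)v(x)$ for some $x$.

\textup{(ii)} For every $\eps>0$, some model with exponential claims and a bounded, concave, nondecreasing premium satisfies $v^{(1)}(1)\le1+\eps$ and $v(1)\ge2-\eps$.
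\end{theorem}

The last two theorems show that the conditions on the slope are needed.

\begin{theorem}\label{T4}
Fix $F$, $\lambda$, $q$ and a number $q_1>q$. For every $n$ and $\eps>0$ there is a bounded premium $p>\lambda\E C$, with $0\le p'\le q_1$, such that each $\pi\in\Pi_n$ satisfies $v_\pi(x)\le\eps v(x)$ for some $x$.
\end{theorem}

\begin{theorem}\label{T5}
For every $n$ and $\eps>0$ there is a model with nonincreasing $p$,
\[
\lambda\E C<\inf p\le\sup p\le(1+\eps)\inf p,
\]
in which $v^{(n)}(x)\le\eps v(x)$ for some $x$.
\end{theorem}

The claims in Theorems \ref{T3}(i) and \ref{T5} take finitely many values.

\section{Examples}\label{sec:ex}

\subsection{Linear Premium}

Let $p(y)=c+\epsilon y$ with $c>0$ and $0\le\epsilon<q$. Theorems \ref{T1} and \ref{T2} apply to every claim distribution. For a given capital, nine bands therefore secure $90\%$ of the optimal value. By Theorems \ref{T2} and \ref{T3}(i), the worst-case number of bands needed for a relative error $\eta$ at all capitals is of order $1/\eta$.

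\subsection{Concave Premium: Proof of Theorem \ref{T3}(ii)}

Let $p(y)=\min\{(1+y)/4,\,2\}$, let the claims be exponential with mean $1/\mu$, and let $\lambda=\mu$ be large. The function $Z=\cK W-qW$ satisfies $Z(0)=\mu$, $Z'=\mu(W'-Z)$ and $Z\le pW'$. On $[0,2]$ we have $p\le3/4$, hence $Z'\ge\mu W'/4$ and $Z\ge\mu W/4$. Thus, for every $q$,
\begin{equation}\label{ex2}
W'\ge\mu W/3\qquad\text{on }[0,2].
\end{equation}

The function $B(q)=\sup_{a\ge1}v_a(1)$ is finite and convex on $(0,\infty)$, so it is continuous. For $q=0$ we have $Z'=\mu(1/p-1)Z$, so that $W'(y)\to0$ as $y\to\infty$. Hence $B(0+)=\infty$. By \eqref{ex2} and \eqref{bound},
\[
B(1/\mu)\le\max\{3/\mu,\ e^{-\mu/3}(2+2\mu)\}<1.
\]
Choose $q<1/\mu$ with $B(q)=1$. For $a<1$ we have $v_a(1)=1-a+\varphi(a)$. Therefore $v^{(1)}(1)\le1+3/\mu$.

Take $a\ge1$ with $v_a(1)\ge1-1/\mu$, and fix $\eta\in(0,1)$. Use the barrier $a$ until the first time $\tau$ at which the surplus is below $1-\eta$, and then pay out what remains. This gives
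\[
v(1)\ge v_a(1)-v_a(1-\eta)+\E_1[e^{-q\tau}X_\tau^+],
\]
where $X$ is the surplus under the barrier $a$. By \eqref{ex2}, $v_a(1-\eta)\le e^{-\mu\eta/3}$. As $\mu\to\infty$, the aggregate claims converge to $t$, locally uniformly in probability. So $X$ converges to the decreasing solution of $y'=(y-3)/4$, $y(0)=1$. Since $q\to0$, the last expectation tends to $1-\eta$. Hence $\liminf v(1)\ge2-\eta$. \qed

\medskip
Here the claim density is convex and decreasing, $p$ is concave, and $p'\le q+\lambda$. So the shape conditions of \cite[Thms.\ 4.5 and 4.6]{MP} do not by themselves make a barrier optimal. Note that the loading in this example is positive only for large surplus.

\subsection{Staircase Premium: Proof of Theorem \ref{T4}}

Fix $M>2$ and define $t$ by $e^{q_1t}=2M$. Let $p(0)=\lambda\E C+1$. Let $p$ have slope $q_1$ on the intervals $[z_j,Mz_j]$, $1\le j\le n+1$, and slope zero elsewhere. Take $z_1\ge\max\{1,p(0)/q_1\}$ so large that, with probability at least $1/2$, the claims up to time $t$ total at most $z_1/2$. Then $p(y)\le q_1y$ for $y\ge z_1$. Choose successively $z_i>Mz_{i-1}$ so large that
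\begin{equation}\label{ex3}
\frac{q_1Mz_i}{q}\exp\Big(-q\,\frac{z_i-Mz_{i-1}}{q_1Mz_{i-1}}\Big)\le1,
\end{equation}
and put $z_{n+2}=\infty$.

Start from $2z_j$ and pay nothing until time $t$. On the event above, the surplus dominates the solution of $y'=p(y)$ started from $3z_j/2$. At time $t$ it is therefore at least $Mz_j$. Thus
\[
v(2z_j)\ge\tfrac12(2M)^{-q/q_1}Mz_j .
\]

Given $\pi\in\Pi_n$, pick $j$ such that $[z_j,z_{j+1})$ contains no barrier of $\pi$, and start from $2z_j$. Lump sums contribute at most $2z_j$. Barriers below $z_j$ contribute at most $q_1z_j/q$. At most one higher barrier is used. If it lies in $[z_i,z_{i+1})$, the surplus must first cross $[Mz_{i-1},z_i]$, so this barrier contributes at most $1$ by \eqref{ex3}. Hence $v_\pi(2z_j)\le(3+q_1/q)z_j$. Since $q<q_1$, it remains to take $M$ large. \qed

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{struct}}\label{sec:struct}

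Put $\alpha=\lambda+q$. Before the first claim a strategy is a deterministic payment plan $\ell$, with surplus path $x_s\ge0$. The standard dynamic programming principle (see \cite{AM} and \cite[Lem.\ 6.1]{MP}), applied at the minimum of $t$ and the first claim time, states that $v(x)=\sup_\ell B_t(\ell)$, where
\[
B_t(\ell)=\int_{[0,t]}e^{-\alpha s}d\ell_s+\lambda\int_0^te^{-\alpha s}\E v(x_s-C)\,ds+e^{-\alpha t}v(x_t).
\]
It follows that $B_t(\ell)$ is nonincreasing in $t$.

Immediate payments show that $u$ is nondecreasing, and $u(0)\ge p(0)/\alpha>0$. The plan $\ell=0$ shows that $v$ is locally Lipschitz and that $pv'\le\cK v$ a.e. Thus $0\le pu'\le G$ a.e. The function $G$ is right-continuous and jumps only downwards. So it is nonnegative and lower semicontinuous, and $A$ is closed. By \eqref{H},
\begin{equation}\label{Glarge}
G(y)\ge qv(y)-p(y)\ge qu(0)\qquad\text{for large }y,
\end{equation}
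so $A$ is bounded.

We claim that every $x\notin A$ has one of two properties:
\begin{itemize}
\item[(P)] $x>0$ and $u$ is constant on a left neighbourhood of $x$;
\item[(W)] $pu'=G$ a.e.\ on a right neighbourhood of $x$.
\end{itemize}
Choose $\eta,\gamma>0$ such that $G\ge\gamma$ on $[x-\eta,x+\eta]\cap[0,\infty)$. Choose $t>0$ so that no path exceeds $x+\eta$ by time $t$. Take $\ell$ with $B_t(\ell)\ge v(x)-\eps$, and put
\[
\xi_s=u(x_s)-u(x)-\int_0^sG(x_r)\,dr.
\]
Integration by parts yields
\[
e^{-\alpha s}\xi_s+\alpha\int_0^se^{-\alpha r}\xi_r\,dr=B_s(\ell)-v(x)\in[-\eps,0],\qquad s\le t.
\]
By Gronwall's lemma, $|\xi_s|\le\eps e^{2\alpha t}$.

If for arbitrarily small $\eps$ the path goes below $x-\eta$, then $u(x-\eta)\ge u(x)$ and (P) holds. Otherwise, let $y$ be a limit point of $x_t$ as $\eps\to0$. Then $u(y)-u(x)\ge\gamma t$, so $y>x$. The running maximum of the path grows at speed at most $p$, whence $\int_0^tG(x_s)ds\ge\int_x^{x_t}G/p$. In the limit, $u(y)-u(x)\ge\int_x^yG/p$. Together with $pu'\le G$ this gives (W).

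If (P) holds at $x$, then $u$ stays constant to the left of $x$ until a point of $A$ is met. Otherwise the left end of the interval of constancy would have neither property. In the same way, if (W) holds at $x$, then $pu'=G$ a.e.\ up to the next point of $A$. Such a point exists, since otherwise \eqref{H} and \eqref{Glarge} would make $u$ unbounded, contrary to \eqref{bound}.

Applying this at $x=0$ shows that $A\ne\emptyset$. Only (W) is possible on $[0,a_0)$, and only (P) on $(\ba,\infty)$. Every other component $(a,a')$ of the complement of $A$ splits at some $l\in[a,a']$, with $u$ constant on $[a,l]$ and $pu'=G$ a.e.\ on $(l,a')$. The nonempty intervals $(a,l)$ are the gaps. Finally, $pu'=G=0$ a.e.\ on $A$. \qed

\subsection{On the Cost of Ignoring Gaps}

Let $\chi:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and Lipschitz, with $\chi(0)=0$ and right derivative $\chi'$. Put
\begin{align*}
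D_y(t)&=\chi(v(y))+\chi'(v(y))\,(t-v(y))-\chi(t),\\
\Gamma_\chi(y)&=qD_y(0)+\lambda\E D_y(v(y-C)).
\end{align*}
Then $\Gamma_\chi$ is nonnegative and additive in $\chi$, and
\begin{equation}\label{chain}
\cK(\chi\circ v)=\chi'(v)\,\cK v+\Gamma_\chi .
\end{equation}

\begin{lemma}\label{key}
Let $\pi$ have top barrier $\beta\in A$ and keep finitely many gaps. If $(1-\chi'(v))G\le\Gamma_\chi$ on every ignored gap, then $v_\pi\ge v-\chi(v)$ on $[0,\beta]$.
\end{lemma}

\begin{proof}
Apply \eqref{dynkin} to $g=v-\chi\circ v$. By \eqref{chain},
\[
pg'-\cK g=(1-\chi'(v))(pv'-\cK v)+\Gamma_\chi\quad\text{a.e.}
\]
On $[0,\beta]$ outside the gaps this equals $\Gamma_\chi\ge0$. On an ignored gap it equals $\Gamma_\chi-(1-\chi'(v))G\ge0$. Every barrier lies in $A$, so there $p-\cK g=\chi'(v)p+\Gamma_\chi\ge0$. Lump sums are paid across kept gaps, where $g'\le v'=1$. Hence all terms in \eqref{dynkin} are nonnegative.
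\end{proof}

\begin{lemma}\label{short}
Let $p$ be nondecreasing, and let $\chi(t)=\eta\min\{t,H\}$ with $0<\eta\le1$. If $y$ lies in a gap of length at most $\eta H$ and $v(y)\ge H$, then $G(y)\le\Gamma_\chi(y)$.
\end{lemma}

\begin{proof}
Let the gap be $(a,l)$ and put $d=y-a$. We have $p(y)\ge p(a)=\cK v(a)$ and $v(y)=v(a)+d$. Also $v(z-d)\le(v(z)-d)^+$ for every real $z$. Therefore
\begin{align*}
G(y)\le\cK v(y)-\cK v(a)&=qd+\lambda\E[d-v(y-C)+v(y-C-d)]\\
&\le qd+\lambda\E(d-v(y-C))^+ .
\end{align*}
It remains to note that $D_y(t)=\eta(H-t)^+\ge(d-t)^+$ for $t\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Fix $x$. Put $\beta=a$ if $x$ lies in a gap $(a,l)$, and $\beta=\ba$ if $x>\ba$. Otherwise put $\beta=\min(A\cap[x,\infty))$. In each case the gaps below $\beta$ lie in $[0,x]$. Their lengths $\delta_1\ge\delta_2\ge\dots$, completed by zeros if necessary, therefore sum to at most $x$.

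Let $\pi\in\Pi_n$ have top barrier $\beta$ and keep the $n-1$ longest of these gaps. Take $\chi(t)=\min\{t,\delta_n\}$. At a point $y$ of an ignored gap, either $v(y)<\delta_n$ and $\chi'(v(y))=1$, or Lemma \ref{short} applies. So Lemma \ref{key} gives $v_\pi\ge v-\delta_n$ on $[0,\beta]$. If $x>\beta$, both $v$ and $v_\pi$ have slope one on $[\beta,x]$. Hence
\[
v(x)-v^{(n)}(x)\le\delta_n .
\]
This proves \eqref{sum}. The other bounds follow from $\delta_n\le x/n$ and $x\le v^{(n)}(x)$. \qed

\subsection{Proof of Theorem \ref{T2}}

The gaps may be spread over arbitrarily many scales. We find a nonincreasing function that decays geometrically along the scales meeting $A$. The number of gaps kept on a scale can then decay geometrically too.

If $\ba=a_0$, Lemma \ref{key} with $\chi=0$ shows that a barrier is optimal. So assume $\ba>a_0$.

\medskip\noindent\emph{Step 1: a monotone quantity.} Define
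\begin{align*}
\rho(y)&=\lambda\int_{y\wedge\ba}^{\ba}\bF(z)\,dz,&
r(y)&=p(y)-qv(y)-\lambda\int_0^y\bF(z)\,dz,\\
Q(y)&=\int_{[0,y]}\rho(y-z)\,u(dz),&
J(y)&=\lambda\int_{[0,y]}\bF(y-z)\,u(dz).
\end{align*}
Then $J(y)=\lambda\E[u(y)-u(y-C)]\ge0$ and $G=J-r$. Since $p'\le q$ and $v'\ge1$, the functions $p-qv$ and $r$ are nonincreasing. Also $r(\ba)=J(\ba)\ge0$. Hence
\begin{equation}\label{J}
r\ge\rho\ge0\ \text{ on }[0,\ba],\qquad pu'\le J-r\ \text{ a.e.}
\end{equation}
In particular $p\ge p(0)\ge r(0)\ge\rho(0)$. Therefore
\[
Q'=\rho(0)u'-J\le-r\qquad\text{a.e.\ on }(0,\ba).
\]
Beyond $\ba$ we have $u'=0$, so $Q$ is nonincreasing on all of $[0,\infty)$.

Let $a\in A$. Then $J(a)=r(a)$, and $\rho(a-z)\le\rho(a)+a\lambda\bF(a-z)$ for $0\le z\le a$. Thus $Q(a)\le\rho(a)u(a)+aJ(a)$, and we obtain
\begin{equation}\label{contract}
Q(a)\le v(a)r(a),\qquad Q(a/2)\ge Q(a)+\tfrac12ar(a),\qquad a\in A.
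\end{equation}
On a gap $(a,l)$ the function $u$ is constant, so $J\le J(a)=r(a)$ there. Hence
\begin{equation}\label{drop}
G(y)\le r(a)-r(l),\qquad y\in(a,l).
\end{equation}

\medskip\noindent\emph{Step 2: growth of $v$.} Put $h=v(a_0)>a_0$ and $I=\int_0^h\rho>0$. Lemma \ref{key} with $\beta=a_0$ and $\chi=0$ gives $h=\varphi(a_0)$.

Since $p$ is nondecreasing, raising the initial capital by $d$ raises the uncontrolled path by at least $d$. By \eqref{scale}, $W(y)/W(z)\le W(y+d)/W(z+d)$ for $y\le z$, so $\varphi$ is nondecreasing. By Lemma \ref{comp},
\[
v(h)\le h\,W(h)/W(a_0)\le eh,\qquad\text{so}\qquad u(h)\le2h .
\]
Fubini's theorem and the monotonicity of $Q$ give
\[
hQ(h)\le\int_0^hQ\le Iu(h),\qquad
I\big(u(y+h)-u(y)\big)\le\int_y^{y+2h}Q\le2hQ(y).
\]
Summing the second inequality over steps of length $h$, we get
\begin{equation}\label{growth}
Q(h)\le2I,\qquad u(x)-u(y)\le2xQ(y)/I\quad\text{for }h\le y\le x.
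\end{equation}
Taking $y=h$ shows that $v(x)\le7x$ for $x\ge h$.

\medskip\noindent\emph{Step 3: geometric decay.} Consider the intervals $[0,2h)$ and $[2^ih,2^{i+1}h)$, $i\ge1$. List those that meet $A$ in increasing order as $S_0,S_1,\dots$, and put $a_s=\min(A\cap S_s)$. Here $S_0=[0,2h)$, and $a_0$ has its earlier meaning.

Let $s\ge1$. Then $a_s\ge2h$, so \eqref{contract} and $v(a_s)\le7a_s$ give $Q(a_s/2)\ge\frac{15}{14}Q(a_s)$. Whenever $a_{s+2}$ exists, it exceeds $2a_s$, and so $Q(a_{s+2}/2)\le\frac{14}{15}Q(a_s/2)$. Put $\theta=(14/15)^{1/4}$. From $Q(h)\le2I$ and \eqref{contract} we conclude that
\begin{equation}\label{decay}
Q(a_s)\le Q(a_s/2)\le3I\theta^{2s},\qquad a_sr(a_s)\le6I\theta^{2s},\qquad s\ge1.
\end{equation}
Fix an integer $s_0\ge2$ with $12\,\theta^{2s_0}\le1$. For $s\ge s_0$,
\begin{equation}\label{var}
\lambda\E(C\wedge a_s)^2=2\int_0^{a_s}\big(\rho(z)-\rho(a_s)\big)dz\ge2I-2a_sr(a_s)\ge I.
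\end{equation}

\medskip\noindent\emph{Step 4: the strategy.} Fix an integer $N\ge s_0$. Let $\beta=a_{N+1}$ if this point exists, and $\beta=\ba$ otherwise. Each gap below $\beta$ has its left end in some $S_s$ with $s\le N$. For each $s$, at most one such gap is not contained in $S_s$, and we keep it. We treat the gaps contained in $S_s$ as follows.

If $s<s_0$, keep the $N$ longest. The length of $S_s$ is at most $2v(a_s)$, so the others have length at most $2v(a_s)/N$. By Lemma \ref{short}, $G\le\Gamma_{\chi_s}$ on them, where
\[
\chi_s(t)=\frac2N\min\{t,v(a_s)\}.
\]

If $s\ge s_0$, keep the $\lfloor N\theta^s\rfloor$ gaps $(a,l)$ with the largest values of $r(a)-r(l)$. These values sum to at most $r(a_s)$. By \eqref{drop} and \eqref{decay}, on the other gaps
\[
G\le\frac{r(a_s)}{N\theta^s}\le\frac{6I\theta^s}{Na_s}.
\]
Define $\chi_s$ by
\[
\chi_s(0)=0,\qquad\chi_s'(t)=\eta_s\Big(1-\frac t{14a_s}\Big)^+,\qquad\eta_s=\frac{168\,\theta^s}N .
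\]
For $y\in S_s$ we have $v(y)\le14a_s$, so $D_y(t)=\eta_s(v(y)-t)^2/(28a_s)$ for $0\le t\le v(y)$. Moreover $v(y)-v(y-C)\ge C\wedge a_s$ for $y\ge a_s$. By \eqref{var}, on the ignored gaps in $S_s$ we again have $\Gamma_{\chi_s}\ge\eta_sI/(28a_s)\ge G$.

Let $\pi$ be the resulting strategy and put $\chi=\sum_s\chi_s$. Then $\chi(t)\le K_1t/N$ with $K_1=2s_0+168/(1-\theta)$. Lemma \ref{key} gives $v_\pi\ge(1-K_1/N)v$ on $[0,\beta]$. For $x>\beta$,
\[
v(x)-v_\pi(x)=v(\beta)-v_\pi(\beta)+u(x)-u(\beta)\le\Big(\frac{K_1}N+6\theta^{2N}\Big)v(x).
\]
Here we used \eqref{growth} and \eqref{decay} if $\beta=a_{N+1}$, and $u(x)=u(\beta)$ if $\beta=\ba$.

The strategy has at most $N+2+s_0N+N/(1-\theta)\le K_2N$ bands, with $K_2$ absolute. For $n\ge K_2s_0$ take $N=\lfloor n/K_2\rfloor$. Smaller $n$ are covered by requiring $K\ge K_2s_0$. \qed

\subsection{Proof of Theorem \ref{T3}(i)}

We perturb a simple model so that $N$ different levels each offer a small gain, while every band can collect only one such gain.

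\medskip\noindent\emph{The base model.} Let $N$ be large and $d=1/(12N)$. Take $p\equiv1$, discount rate $1$, and claims of size $d$ at rate $1/(10d)$. Denote the value function by $f$, the operator by $\cK^0$, and the largest point of $A$ by $a$. Let $u_0(y)=f(y)-y^+$ and $S=u_0(a)$. By \eqref{J},
\[
0\le u_0'(y)\le\frac{u_0(y)-u_0(y-d)}{10d}\quad\text{a.e.}
\]
Summing along a lattice, and then integrating over one period, we get
\begin{equation}\label{lattice}
\sum_{j\in\mathbb Z}u_0'(y-jd)\le\frac S{10d}\quad\text{a.e.},\qquad f(0)\ge\frac9{10}S .
\end{equation}
By the law of large numbers, $\varphi(1/100)\to9/10$ as $d\to0$. Since $S\ge\varphi(1/100)-1/100$, we have $f(0)\ge3/4$ for large $N$. Consequently $f(a)-f(a-d)\ge d$, and $\cK^0f(a)=1$ gives $a\le f(a)\le9/10$.

\medskip\noindent\emph{The perturbed model.} Put $t_j=a+(j+1)d$ for $0\le j\le N$. For $j\ge1$ add claims of size $t_j$ at rate $s_j$, and lower the discount rate to $q=1-\sum_js_j$. Then $\alpha=\lambda+q=1+1/(10d)$ is unchanged, and
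\[
\cK f(y)=\cK^0f(y)-\sum_{j=1}^Ns_jf(y-t_j).
\]
Put $g=0$ on $[0,t_0)$, and for $y\ge t_0$ put
\[
g(y)=1-\cK f(y)=\frac9{10}-S-y+\sum_{j=1}^Ns_jf(y-t_j).
\]
Since $f(a)\le9/10$ and $\cK^0f\ge1$, we have $-d\le g(t_0)\le0$.

Choose $s_1,\dots,s_N$ successively so that $g(t_j)=\eps:=d/100$, that is, $s_j=(\eps-g(t_j-))/f(0)$. We claim that $0\le s_j\le3d/f(0)\le4d$. Suppose this holds for the indices below $j$. By \eqref{lattice}, a.e.\ on $(t_{j-1},t_j)$,
\[
-1\le g'(y)=-1+\sum_{i<j}s_i\big(1+u_0'(y-t_i)\big)\le-1+\tfrac13+\tfrac13 .
\]
So $-2d\le g(t_j-)\le\eps$, which proves the claim. The same bounds on $g'$ hold beyond $t_N$. With $\{\cdot\}$ denoting the fractional part, it follows that
\begin{equation}\label{saw}
g\le0\ \text{ on }[0,t_1),\qquad g(y)\le\eps-\frac d3\Big\{\frac{y-t_0}d\Big\}\quad\text{for }y\ge t_0 .
\end{equation}
Also $q\ge2/3$, $t_N\le7/6$ and $\lambda\E C\le\frac1{10}+\frac13\cdot\frac76<1$.

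\medskip\noindent\emph{An upper bound for $n$ bands.} Let $\pi\in\Pi_n$. We have $f'\ge1$ a.e., with equality beyond $a$. On $[0,t_0)$ we have $\cK f=\cK^0f$, which is at least $1$ everywhere and at least $f'$ a.e. So \eqref{dynkin} gives
\[
v_\pi(x)-f(x)\le\E_x\int_0^Te^{-qt}g(X_t)\,dt .
\]
Split the integral at the claim times. Consider a period that starts at $y$, after any lump sum, in a band with barrier $b$. Discounted to its start, it contributes on average
\[
P(y,b)=\int_0^\infty e^{-\alpha t}g\big((y+t)\wedge b\big)\,dt\le\frac\eps\alpha .
\]
If $b\ge y+d$, then $P(y,b)\le0$. Indeed, for $y\ge t_0$, \eqref{saw} and $\frac1{10}\le\alpha d\le1$ give
\[
P(y,b)\le\frac\eps\alpha-\frac{d^2}6e^{-\alpha d}=\frac d\alpha\Big(\frac1{100}-\frac{\alpha d\,e^{-\alpha d}}6\Big)\le0 .
\]
For $y<t_0$, either $b<t_1$ and $g\le0$ along the path, or $P(y,b)$ is a positive multiple of $P(t_0,b)\le0$.

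Every claim has size at least $d$. Hence $b\ge y+d$ except in the first period and in periods that follow a passage to a lower band. There are at most $n$ exceptions, so
\begin{equation}\label{upper}
v^{(n)}\le f+n\eps/\alpha .
\end{equation}

\medskip\noindent\emph{A lower bound for $v$.} While the surplus is at most $a$, a new claim causes ruin, and so acts like the discounting that it replaced. Band strategies with top barrier at most $a$ therefore have the same value in both models. By the proof of Theorem \ref{T1} they approximate $f$, so $v\ge f$.

Put $\Delta_j=(v-f)(t_j)$. For $j\ge1$ we have $\cK v(t_j)\ge1=\cK f(t_j)+\eps$, whence
\[
\Delta_j\ge\frac\eps\alpha+\frac{\Delta_{j-1}}{1+10d}.
\]
Since $(1+10d)^{-N}\ge e^{-5/6}>2/5$, we get $\Delta_N\ge2N\eps/(5\alpha)$. Take $N=5n$. By \eqref{upper},
\[
v(t_N)-v^{(n)}(t_N)\ge\frac{n\eps}\alpha\ge\frac{nd^2}{20}=\frac1{72000\,n},
\]
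while $v(t_N)<3$ by \eqref{bound}. This proves the assertion for large $n$. Since $v^{(n)}$ increases with $n$, it follows for all $n$ after decreasing $\kappa$. \qed

\subsection{Proof of Theorem \ref{T5}}

For each $N\ge12$ we construct a model in which $\varphi\le2$ everywhere, while $v(x)$ is at least a fixed multiple of $N$ for some $x\le1$. This suffices. Under a band strategy the dividends paid at a barrier $b_i$ are worth at most $\varphi(b_i)$, and the lump sums total at most $x$. So $v^{(n)}(x)\le1+2n$.

\medskip\noindent\emph{The claims.} Let $w_N=w$ and $w_{j-1}=w_j^4$ for $1\le j\le N$. All estimates below are for $w\to0$ with $N$ fixed. For $0\le j\le N$, claims of size $w_j$ arrive at rate $\lambda_j$, where
\[
m_j=\lambda_jw_j,\qquad m_0=1,\qquad\lambda_{j+1}=m_j/N .
\]
Put $q=\lambda_{N+1}$ and $w_{N+1}=\infty$. Write
\[
M_j=\sum_{i\le j}m_i,\qquad\sigma_j^2=\sum_{i\le j}m_iw_i,\qquad\Lambda_j=\sum_{i=j+1}^{N+1}\lambda_i .
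\]
Then $\sigma_{j-1}^2=o(m_jw_j)$ and $\Lambda_j\le2m_j/N$ for $1\le j\le N$, and $\sigma_N^2=o(q)$.

\medskip\noindent\emph{The premium.} Put $P_j=M_j+m_j$ for $1\le j\le N$, and $P_{N+1}=M_N+q/2$. These numbers decrease in $j$, exceed $M_N=\lambda\E C$, and tend to $1$ as $w\to0$. We define points $0=b_0=b_0'<b_1<b_1'<\dots<b_N<b_N'$. The premium equals $P_j$ on $[b_{j-1}',b_j]$, is linear on $[b_j,b_j']$, and equals $P_{N+1}$ beyond $b_N'$.

Suppose that $p$ has been defined on $[0,b_{j-1}']$, that $\varphi\le2$ there, and that $b_{j-1}'\le2\sqrt{w_{j-1}}$. Continue $p$ provisionally by the constant $P_j$. Note that $W$ on $[0,y]$ depends only on $p$ on $[0,y]$.

\smallskip
(a) \emph{We have $\varphi\le2$ on $[0,w_j)$.} Let $b_{j-1}'\le y<w_j$, and suppose that $\varphi\le2$ on $[0,y)$. Then $W(y-z)\le e^{-z/2}W(y)$ for $z\ge0$, so
\[
\frac{\cK W(y)}{W(y)}\ge\lambda_j+\sum_{i<j}\lambda_i(1-e^{-w_i/2})\ge\lambda_j+\frac{M_{j-1}}2-\frac{\sigma_{j-1}^2}8>\frac{P_j}2 .
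\]
Thus $\varphi(y)<2$, and right-continuity of $\varphi$ proves (a). For $j=N+1$ this ends the construction. Now let $j\le N$.

\smallskip
(b) \emph{With $c=e^{-18}/2$, we have $W'/W\ge c/w_j$ on $[w_j/2,3w_j]$.} Fix $H\in C^2[0,3]$ with $H(0)=1$ and $0\le H'\le1/4$, such that $H'=0$ on $[0,1/4]$ and $H'(t)=e^{-6t}$ on $[1/2,3]$. Extend it by zero to $t<0$. For $t<1$ we have $H(t)-H(t-1)\ge1$. For $t\ge1$ we have $H(t)-H(t-1)\ge H'(t)(e^3-1)/6\ge3H'(t)$. Hence
\[
H(t)-H(t-1)-2H'(t)\ge e^{-18}\qquad\text{on }[0,3].
\]
Let $g(y)=H(y/w_j)$. On $[0,w_j/4]$ we have $pg'=0\le\cK g$. On $(w_j/4,3w_j]$ we have $p=P_j$. There Taylor's formula gives, with $t=y/w_j$,
\begin{align*}
\cK g(y)&\ge\lambda_j\big(H(t)-H(t-1)\big)+M_{j-1}g'(y)-\frac{\sigma_{j-1}^2\|H''\|_\infty}{2w_j^2}\\
&\ge2\lambda_jH'(t)+M_{j-1}g'(y)=P_jg'(y),
\end{align*}
because the error term is $o(\lambda_j)$. By Lemma \ref{comp}, $W'/W\ge g'/g$. Since $H\le2$, this proves (b).

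\smallskip
(c) \emph{We have $\varphi(\sqrt{w_j})>1$.} Let $E(y)=3e^{-(y-2w_j)/w_j}$ and $g(y)=(y+2-E(y))^+$. Then $g=0$ for $y\le2w_j$, and $g\le3$ on $[0,1]$. Where $g=0$ we have $\cK g\le0$. At the other points of $[0,1]$,
\[
\cK g(y)\le3\Lambda_j+M_j+E(y)\sum_{i\le j}\lambda_i(e^{w_i/w_j}-1)\le P_j+E(y)\frac{P_j}{w_j}=P_jg'(y).
\]
Here we used $3\Lambda_j\le m_j$, the bound $e^t-1\le t+\frac34t^2$ on $[0,1]$, and $\sigma_j^2\sim m_jw_j$. By Lemma \ref{comp}, $\varphi\ge g/g'$ at $y=\sqrt{w_j}$. This ratio tends to $2$, which proves (c).

\smallskip
The function $\varphi$ is continuous on $(w_j,w_{j+1})$. By (b) and (c), there is a first point $b_j\in(3w_j,\sqrt{w_j})$ with $\varphi(b_j)=1$. Choose $b_j'\in(b_j,2b_j)$, and lower $p$ linearly to $P_{j+1}$ on $[b_j,b_j']$. There $\varphi\le P_jW/\cK W$, which is at most $2$ if $b_j'$ is close enough to $b_j$. This completes the induction.

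\medskip\noindent\emph{The optimal value.} Start from $b_j$ and use the barrier $b_j$ until the first passage time $\tau$ below $2w_j$. By \eqref{scale} and (b), the dividends up to $\tau$ are worth
\[
\varphi(b_j)-\E[e^{-q\tau}v_{b_j}(X_\tau)]\ge1-\frac{W(2w_j)}{W(b_j)}\ge1-e^{-c}.
\]
Next apply \eqref{dynkin} to this barrier and $g(y)=y^+$. On $[0,b_j]$ we have $p-\cK g\ge m_j-\Lambda_jb_j\ge m_j/2$. Since $\varphi(b_j)=1$, this gives $\E\int_0^Te^{-qt}dt\le2/m_j$.

Claims larger than $w_j$ cause ruin. If instead $\tau$ is caused by a claim of size at most $w_j$, then $X_\tau\ge w_j>b_{j-1}$. The discounted probability of the latter event is
\[
1-\Lambda_j\,\E\int_0^\tau e^{-qt}\,dt\ge1-\frac4N .
\]
Hence $v(b_j)\ge1-e^{-c}+(1-4/N)\,v(b_{j-1})$. Summing the geometric series gives $v(b_N)\ge(1-e^{-c})N/5$, with $b_N<1$. \qed

\section{Conclusions}\label{sec:concl}

For nondecreasing premiums and no ruin penalty, the worst relative loss from using $n$ bands is of order $1/n$. The same order holds for all capitals at once if $0\le p'\le q$, and the bound $q$ cannot be raised. An arbitrarily small relative decrease of the premium can destroy every such guarantee.

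The constants remain open. The fraction $n/(n+1)$ is sharp for $n=1$, but we do not know the best fraction for $n\ge2$, or for constant premiums. Our values of $K$ and $\kappa$ are far apart. Theorem \ref{T5} uses many claim scales, so guarantees may still hold for particular decreasing premiums, such as the rational premium of \cite{MP}. Gerber--Shiu penalties and fixed transaction costs are not covered here.

\end{document}
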